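# A critical horizon for the admissibility of the drift estimator in reflected stochastic differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the maximum likelihood estimator of $\theta$, in a continuously observed reflected diffusion with drift $\theta f(X)$, can be improved at a fixed observation time $T$. The loss is squared error, $\theta$ ranges over $\mathbb R$, and $f$ does not vanish at the starting point. For two barriers and Lipschitz $f$ we find an explicit critical horizon $T_c\in[0,\infty]$. If $T>T_c$, the estimator is admissible. If $T<T_c$, we construct an estimator with strictly smaller risk at every $\theta$. Every value of $T_c$ occurs, and the case $T=T_c$ is left open. For $f(y)=(y-l)^\alpha$, where $l$ is the lower barrier and $0<\alpha\le1$, the estimator is admissible exactly when $\alpha\le1/3$, with or without an upper barrier.

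## 1. Introduction

Let $W$ be a standard Brownian motion on a filtered probability space, and consider the reflected stochastic differential equation (SDE)
$$dX_t=\theta f(X_t)\,dt+\sigma\,dW_t+dL_t-dR_t,\qquad X_0=x\in[l,u].\tag{1}$$
The function $f$ and the constant $\sigma>0$ are known, and $\theta\in\mathbb R$ is unknown. The regulators $L$ and $R$ are continuous, nondecreasing and start from zero. They keep $X$ in $[l,u]$ and grow only when $X=l$ and $X=u$, respectively. Such processes are standard models for queues and regulated markets [4].

Suppose that $(X,L,R)$ is observed on $[0,T]$, and put $Y=X-x-L+R$. The maximum likelihood estimator (MLE) is
$$\hat\theta_T=\frac{N_T}{I_T},\qquad N_t=\frac1{\sigma^2}\int_0^tf(X_s)\,dY_s,\qquad I_t=\frac1{\sigma^2}\int_0^tf^2(X_s)\,ds.\tag{2}$$

Bo, Wang, Yang and Zhang [1] studied this estimator for reflected Ornstein–Uhlenbeck processes. Han and Zhang [3] treated general Lipschitz $f$, observed that (2) is also the least squares estimator, and obtained consistency and asymptotic normality as $T\to\infty$. Without reflection, asymptotic efficiency in the ergodic case is classical [8], and Mishura [9] proved consistency without ergodicity. These limit theorems do not decide whether some other estimator has uniformly smaller mean squared error for a given $T$.

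The closest work on that question is in decision theory. Hodges and Lehmann [5] and Karlin [7] proved admissibility in exponential families through a differential inequality. Our Lemma 3 is their argument, applied to (2). Ghosh and Sinha [2] gave an integral test for second-order admissibility, an asymptotic notion that cannot detect a dependence on $T$. Privault and Réveillac [10] constructed Stein-type improvements for the infinite-dimensional drift of a Gaussian process. We know of no earlier fixed-horizon admissibility classification for the one-parameter model (1).

We show that the answer depends on the zeros of $f$, and that it can change as $T$ increases. Informally, a large $\theta$ drives the path to a barrier, where it gathers information of order one if $f$ is nonzero there. A path that stalls near a zero of $f$ may gather information of order only $1/\theta$. The MLE can be improved when stalling is likely enough, even if its probability tends to zero.

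Section 2 gives the assumptions and defines the critical horizon. Section 3 states the results, and Section 4 proves them. Section 5 contains examples, including those simulated in [3], and Section 6 concludes.

## 2. Preliminaries

We allow $u=\infty$, in which case the state space is $[l,\infty)$ and $R=0$. The following conditions are in force throughout.

i. The function $f$ is continuous, with at most linear growth if $u=\infty$.

ii. $f(x)\ne0$.

iii. The parameter space is $\mathbb R$, and $0<T<\infty$ is fixed.

Condition ii ensures that $I_T>0$. Condition iii is the natural one for (2): if $\theta$ is known to lie in a proper closed interval, projection onto that interval improves (2) trivially.

The triple $(X,L,R)$ is the image of $Y$ under the Skorokhod map. By Girsanov's theorem ([6, Section 3.5], with Corollary 3.5.16 for linear growth), (1) has a weak solution whose law on $[0,T]$ satisfies
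$$\frac{d\mathbb P_\theta}{d\mathbb P_0}=\exp\Big(\theta N_T-\frac{\theta^2}2I_T\Big).\tag{3}$$
For Lipschitz $f$ this is the law of the strong solution. All positive moments of $I_T$ are locally bounded in $\theta$. When $u=\infty$, this follows from $X_t\le x+2\sup_{s\le t}|Y_s|$ and Gronwall's inequality.

The risk of an estimator $\delta$ is $\mathcal R(\theta,\delta)=\mathbb E_\theta(\delta-\theta)^2$. The MLE is *admissible* if no estimator has risk at most that of the MLE for every $\theta$ and smaller for some $\theta$. We call it *strictly dominated* if some estimator has smaller risk for every $\theta$.

Now let $u<\infty$. Replacing $(f,\theta)$ by $(-f,-\theta)$ if necessary, take $f(x)>0$. Extend $f$ by $f(l)$ to the left of $l$ and by $f(u)$ to the right of $u$. Define
$$m_+(h)=\inf_{a\ge x}\int_a^{a+h}f(y)\,dy,\qquad m_-(h)=\inf_{a\le x}\int_{a-h}^{a}f(y)\,dy,$$
and
$$T_\pm=\frac8{\pi^2\sigma^2}\liminf_{h\downarrow0}h^2\log\frac1{m_\pm(h)},\qquad T_c=\max(T_+,T_-),\tag{4}$$
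where $\log(1/m)=\infty$ for $m\le0$. Thus $T_c=\infty$ if $f$ changes sign, vanishes at a barrier, or vanishes on an interval. If $f$ has no zero, then $T_c=0$.

## 3. Main Results

### 3.1. Lipschitz drift functions

Write $z^\pm=\max(\pm z,0)$.

**Theorem 1.** *Under conditions i–iii, let $u<\infty$, let $f$ be Lipschitz, and take $f(x)>0$.*

*a. If $T>T_c$, then $\hat\theta_T$ is admissible.*

*b. If $T<T_c$, then $\hat\theta_T$ is strictly dominated.*

*c. If $f(u)=0$, or if $f$ takes a negative value to the right of $x$, then $\hat\theta_T-\varepsilon N_T^+$ strictly dominates $\hat\theta_T$ for all sufficiently small $\varepsilon>0$. If $f(l)=0$, or if $f$ takes a negative value to the left of $x$, the same holds for $\hat\theta_T+\varepsilon N_T^-$.*

### 3.2. Power drift functions

For Lipschitz $f$, a zero at a barrier always permits an improvement. The next theorem shows how steep such a zero must be to prevent one.

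**Theorem 2.** *Under conditions i–iii, let $u<\infty$ and $f(y)=(y-l)^\alpha$ with $0<\alpha\le1$. For every $T$, the estimator $\hat\theta_T$ is admissible if $\alpha\le1/3$ and strictly dominated if $\alpha>1/3$.*

### 3.3. Extension to one barrier

**Theorem 3.** *Under conditions i–iii, let $u=\infty$.*

*a. For $f(y)=(y-l)^\alpha$ with $0<\alpha\le1$, the conclusion of Theorem 2 holds.*

*b. If $f$ is bounded and Lipschitz, $f(x)>0$, and $f$ takes a negative value to the right of $x$, then $\hat\theta_T-\varepsilon N_T^+$ strictly dominates $\hat\theta_T$ for all sufficiently small $\varepsilon>0$.*

**Remark 1.** Let $d\xi_t=\theta\xi_t\,dt+\sigma\,dW_t$ with $\xi_0\neq0$. By Tanaka's formula, $|\xi|$ solves (1) with $l=0$, $u=\infty$ and $f(y)=y$, and it gives the same MLE. Hence the usual Ornstein–Uhlenbeck drift estimator is also strictly dominated for every $T$.

## 4. Proofs of the Main Results

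Replacing $X$ by $X/\sigma$ and $f(y)$ by $f(\sigma y)/\sigma$ preserves $N$, $I$ and $T_\pm$, so we take $\sigma=1$. We omit the subscript $T$, and usually the subscript $\theta$. Positive constants $c,C$ may change from line to line but do not depend on $\theta$.

A quantity is *negligible* if it is $O(\theta^{-p})$ for every $p$ as $\theta\to+\infty$. By Cauchy–Schwarz, a variable whose $L^2$ norm grows polynomially has negligible expectation on an event of negligible probability.

Let $\tau_b$ be the hitting time of $b$, and let $\mathcal A_\theta\phi=\frac12\phi''+\theta f\phi'$. We use Itô's formula for functions with locally Lipschitz derivative. Under $\mathbb P_\theta$, put
$$M_t=N_t-\theta I_t=\int_0^tf(X_s)\,dW_s,\qquad Z=M/\sqrt I.$$
Then $\langle M\rangle_t=I_t$ and $\hat\theta-\theta=M/I$. For a statistic $\psi$ with $I\psi\in L^2$, it follows that
$$\mathcal R(\theta,\hat\theta+I\psi)-\mathcal R(\theta,\hat\theta)=2\mathbb E[M\psi]+\mathbb E[I^2\psi^2].\tag{5}$$
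The first lemma shows, in particular, that $\mathcal R(\theta,\hat\theta)$ is finite and locally bounded.

**Lemma 1.** *There is $\kappa>0$ with the following properties.*

*a. $\mathbb P(I\le s)\le e^{-\kappa/s}$ for $0<s\le\kappa/(1+|\theta|)$. Consequently $\|1/I\|_p\le C_p(1+|\theta|)$ for all $p<\infty$.*

*b. The complement of $G=\{I\ge\kappa/(2\theta),\ |\hat\theta-\theta|\le\theta/2\}$ has negligible probability.*

*c. $\mathbb EZ^2\le\mathbb EI+C\log(2+|\theta|)$.*

**Proof of Lemma 1.** a. Choose $r>0$, smaller than the distance from $x$ to any barrier other than $x$, such that $|f|\ge c_0>0$ within distance $r$ of $x$. Let $\phi$ be smooth, equal to $0$ near $x$, and equal to $1$ for $|y-x|\ge r$. Then $\phi'$ vanishes at the barriers.

If $I\le s<c_0^2T$, then $\phi(X)$ reaches $1$ by time $t=s/c_0^2$. Up to that time its drift contributes at most $C(1+|\theta|)t$, which is at most $1/2$ when $\kappa$ is small. So its martingale part reaches $1/2$ with quadratic variation at most $Ct$. By the exponential martingale inequality, this has probability at most $e^{-c/s}$.

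b. For $\theta\ge1$, part a gives $\mathbb P(I<\kappa/(2\theta))\le e^{-2\theta}$. On the event $\{\pm M>\theta I/2,\ I\ge\kappa/(2\theta)\}$, the variable $\exp(\pm\theta M/2-\theta^2I/8)$ is at least $e^{\kappa\theta/16}$. Its mean is at most one, so Markov's inequality applies.

c. For $j\ge0$, stop $M_t$ when $I_t$ first exceeds $2^{-j}$. By the Burkholder–Davis–Gundy (BDG) inequality, the stopped martingale has fourth moment at most $C4^{-j}$. Hence
$$\mathbb E[Z^2;\,2^{-j-1}<I\le2^{-j}]\le C\,\mathbb P(I\le2^{-j})^{1/2}.$$
Sum over $j$ using part a, and use $Z^2\le M^2$ on $\{I>1\}$. ∎

**Lemma 2.** *Start the process at any point $z$. Suppose that $f<0$ on $[a,b]$ with $z\le a<b$, or that $f>0$ on $[b,a]$ with $b<a\le z$, the interval lying in the state space. Then $\mathbb P_\theta(\tau_b\le T)$ is negligible.*

**Proof of Lemma 2.** The two cases are symmetric, so we treat the first. Let $f\le-c_0<0$ on $[a,b]$. Take a smooth $\zeta\not\equiv0$ supported in $(a,b)$ with $\zeta^2\le c_0$. The function $\phi(y)=\exp(\theta\int_a^y\zeta^2)$ has zero derivative at the barriers, and
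$$\frac{\mathcal A_\theta\phi}{\phi}\le\theta\zeta\zeta'-\frac{c_0}2\theta^2\zeta^2\le\frac{(\zeta')^2}{2c_0}\le C.$$
Thus $e^{-Ct}\phi(X_t)$ is a supermartingale starting from one, and $\mathbb P(\tau_b\le T)\le\exp(CT-\theta\int\zeta^2)$. ∎

We next give a test for admissibility and two tests for strict domination.

**Lemma 3.** *Let $J(\theta)=\mathbb E_\theta I^{-2}$. If $\int_0^\infty d\theta/J(\theta)=\int_{-\infty}^0d\theta/J(\theta)=\infty$, then $\hat\theta$ is admissible.*

**Proof of Lemma 3.** Suppose that the risk of $\hat\theta+I\psi$ is nowhere larger than that of $\hat\theta$. Then $\|I\psi\|_2\le2\mathcal R(\theta,\hat\theta)^{1/2}$. Hence $\psi$ is integrable, and $\mathbb E|M\psi|\le2\mathcal R(\theta,\hat\theta)$ is locally bounded.

By (3) and Fubini's theorem, $q(\theta)=\mathbb E_\theta\psi$ is locally absolutely continuous, with $q'=\mathbb E[M\psi]$ almost everywhere. By Cauchy–Schwarz and (5),
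$$2q'+q^2/J\le2q'+\mathbb E[I^2\psi^2]\le0.$$
If $q(\theta_1)<0$, then on $[\theta_1,\infty)$ we have $q<0$ and $(1/q)'\ge1/(2J)$. This forces the negative function $1/q$ to tend to $+\infty$, which is impossible. The same argument on $(-\infty,\theta_1]$ excludes $q(\theta_1)>0$. So $q\equiv0$, and the displayed inequality gives $\psi=0$ almost surely. ∎

The next two lemmas use the following condition, which is automatic for bounded $f$:
$$\sup_{\theta\ge0}\|I\|_p<\infty\ \text{ for all }p<\infty,\qquad\mathbb P_\theta(I>B_0)\text{ is negligible for some }B_0.\tag{6}$$
Under (6), Lemma 1 and BDG give $\|M\|_p\le C_p$ and $\|\hat\theta\|_p\le C_p(1+\theta)$ for $\theta\ge0$.

**Lemma 4.** *Assume (6). Suppose that a statistic $\chi$ satisfies $0\le\chi\le C\hat\theta^+$ and that, for some $\eta\in(0,1]$ and all large $\theta$,*
$$\mathbb E[M\chi]\ge c\,\theta^{\eta-1},\qquad\mathbb E[I^2\chi^2]\le C\theta^{\eta-1}.\tag{7}$$
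*Then $\hat\theta$ is strictly dominated. If in addition $f$ is bounded and $\chi=\hat\theta^+$, it is strictly dominated by $\hat\theta-\varepsilon N^+$ for all small $\varepsilon>0$.*

**Proof of Lemma 4.** We have $\mathbb EM=0<\mathbb EM^2$, so under every $\mathbb P_\theta$ the MLE falls on each side of $\theta$ with positive probability. These measures are equivalent, so $\hat\theta$ is essentially unbounded in both directions. Therefore every nonconstant, nondecreasing Lipschitz function $g$ satisfies
$$\mathbb E[Mg(\hat\theta)]=\mathbb E\big[I(\hat\theta-\theta)(g(\hat\theta)-g(\theta))\big]>0.\tag{8}$$
By (3) and Fatou's lemma, this expression is lower semicontinuous in $\theta$. It is thus bounded away from zero on compact sets.

Let $g_0(y)=\min(y^+,1)$. By (7) and (8), we can fix $A>0$ such that
$$\mathbb E[M(\chi+Ag_0(\hat\theta))]\ge c(1+\theta)^{\eta-1}\qquad\text{for all }\theta\ge0.$$
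For $B\ge\max(1,B_0)$, define
$$g_B(y)=g_0(y/B-1),\qquad\chi_B=\big(\chi+Ag_0(\hat\theta)-Ag_B(\hat\theta)\big)\mathbf 1_{\{I\le B\}}.$$
Then $0\le\chi_B\le C\hat\theta^+$.

Considering $\theta\le3B$ and $\theta>3B$ separately shows that $|g_B(y)-g_B(\theta)|\le3|y-\theta|/\max(B,\theta)$. By (8) and Lemma 1c,
$$\mathbb E[Mg_B(\hat\theta)]\le\frac{C\log(2+\theta)}{\max(B,\theta)}.$$
Since $\mathbb P(I>B)\le\min\{\mathbb P(I>B_0),C/B\}$, the indicator changes $\mathbb E[M\chi_B]$ by at most
$$C\,\mathbb E[|M|\hat\theta^+;I>B]\le C(1+\theta)\,\mathbb P(I>B_0)^{1/4}B^{-1/4}.$$
After multiplication by $(1+\theta)^{1-\eta}$, both bounds tend to zero as $B\to\infty$, uniformly in $\theta\ge0$.

Fix a large $B$. The function $g_0-g_B$ vanishes on $[2B,\infty)$, and $\mathbb P(\hat\theta<2B)$ is negligible. Hence, for all $\theta\ge0$,
$$\mathbb E[M\chi_B]\ge c(1+\theta)^{\eta-1},\qquad\mathbb E[I^2\chi_B^2]\le C(1+\theta)^{\eta-1}.$$
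By (5), for small $\varepsilon$ the estimator $\hat\theta-\varepsilon I\chi_B$ has strictly smaller risk at every $\theta\ge0$.

For small $\varepsilon$ we also have $0\le\varepsilon I\chi_B\le\hat\theta^+$. So the correction only moves positive estimates towards zero, and it does so with positive probability. This strictly reduces the risk at every $\theta<0$.

If $f$ is bounded and $\chi=\hat\theta^+$, then $I$ is bounded and (8) applies to $\chi$ itself. We may then use $\chi$ in place of $\chi_B$, and $I\chi=N^+$. ∎

**Lemma 5.** *Assume (6). Suppose that $\mathbb EI\ge c\theta^{-\beta}$ and $\mathbb EI^2\le C\theta^{-2\beta}$ for large $\theta$, where $1/2<\beta\le1$. Then the hypotheses of Lemma 4 hold with $\eta=2\beta-1$ and $\chi=(1+\hat\theta^+)^\eta-1$.*

**Proof of Lemma 5.** Clearly $0\le\chi\le\hat\theta^+$. By Cauchy–Schwarz and BDG,
$$(\mathbb EI)^2=(\mathbb EM^2)^2\le\mathbb EZ^2\;\mathbb E[M^2I]\le C\,\mathbb EZ^2\;\mathbb EI^2.$$
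Thus $\mathbb E[Z^2;G]\ge c$ for large $\theta$. The integrand on the right of (8) is nonnegative, and for $g(y)=(1+y^+)^\eta-1$ it is at least $c\theta^{\eta-1}Z^2$ on $G$. This gives the first inequality in (7).

For the second, up to a negligible term, $\mathbb E[I^2\chi^2]\le C\theta^{2\eta}\,\mathbb EI^2\le C\theta^{\eta-1}$. ∎

In the proof of Theorem 1 we write $\lambda(h)=\pi^2/(8h^2)$, so that
$$T_+=\liminf_{h\downarrow0}\frac{\log(1/m_+(h))}{\lambda(h)}.$$

**Proof of Theorem 1a.** Since $T_c<\infty$, we have $f\ge0$ and $f(l),f(u)>0$. The reflection $y\mapsto l+u-y$ changes the sign of $\theta$ and exchanges $T_+$ with $T_-$. By Lemma 3, it is therefore enough to prove that $\int_0^\infty d\theta/J=\infty$.

Fix $T_+<T_1<T_2<T_3<T$. If $x>l$, choose $l'\in[l,x)$ with $f>0$ on $[l',x]$. Otherwise put $l'=l$. Along some sequence $h\downarrow0$,
$$\int_a^{a+h}f\ge e^{-T_1\lambda(h)}\qquad\text{for every }a\ge l'.$$
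For $a\ge x$ this follows from the definition of $T_+$, and for $a\in[l',x]$ the integral is at least $ch$.

Take a small $h$ in this sequence, put $\theta_h=e^{T_2\lambda(h)}$, and let $\theta\in[\theta_h,2\theta_h]$. Fix $\gamma\in(0,\pi/4)$ with $(1-4\gamma/\pi)^2T_3>T_2$, and put $\omega=(\pi/2-2\gamma)/h$. Define a Prüfer angle on $[l',u]$ by
$$\varphi'=\omega-\theta f\sin2\varphi,\qquad\varphi(l')=0.$$
Then $\varphi\ge0$, and we claim that $\varphi<\pi/2-\gamma$.

If not, there is an interval $[y_1,y_2]$ on which $\varphi$ goes from $\gamma$ to $\pi/2-\gamma$ while staying between these values. On it $\varphi'\le\omega$, so $y_2-y_1\ge h$. Hence
$$0\le\varphi(y_1+h)-\varphi(y_1)\le\frac\pi2-e^{(T_2-T_1)\lambda(h)}\sin2\gamma,$$
which is false for small $h$. This proves the claim.

The function $\phi(y)=\exp(-\omega\int_{l'}^y\tan\varphi)$ therefore satisfies
$$\mathcal A_\theta\phi=-\tfrac12\omega^2\phi,\qquad\phi'(l')=0,\qquad e^{-C/h}\le\phi\le1.$$
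Let $S=\tau_u\wedge\tau_{l'}$ if $x>l$, and $S=\tau_u$ otherwise. The process $e^{\omega^2t/2}\phi(X_t)$, stopped at $S$, is a martingale. So for small $h$,
$$\mathbb P(S>T_3)\le\exp\big(C/h-\omega^2T_3/2\big)\le1/\theta_h.$$
If $x>l$, then $\mathbb P(\tau_{l'}\le T)$ is negligible by Lemma 2. In either case $\mathbb P(\tau_u>T_3)\le C/\theta$.

On $\{\tau_u\le T_3\}$, apply the strong Markov property and Lemma 2 at time $\tau_u$. Outside an event of negligible probability, the path then stays where $f\ge f(u)/2$ for a time $T-T_3$, so $I\ge c$. Together with Lemma 1, this gives
$$J(\theta)\le C+(2\theta/\kappa)^2\,\mathbb P(\tau_u>T_3)\le C\theta.$$
Thus $\int_{\theta_h}^{2\theta_h}d\theta/J\ge c$ along a sequence $\theta_h\to\infty$, and the integral diverges. ∎

**Proof of Theorem 1c.** By reflection it suffices to prove the first assertion. Itô's formula for a primitive of $f$ gives
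$$N_t=\int_x^{X_t}f(y)\,dy-\frac12\int_0^tf'(X_s)\,ds-f(l)L_t+f(u)R_t\le K-f(l)L_t+f(u)R_t\tag{9}$$
for $t\le T$, with a constant $K>0$.

Call $u$ *bad* if $f(u)>0$, and call $l$ *bad* if $f(l)<0$. If $u$ is bad, then $f<0$ on an interval between $x$ and $u$ by hypothesis. If $l$ is bad, then $l<x$ and $f>0$ just to the left of $x$. By Lemma 2, the probability of hitting a bad barrier by time $T$ is negligible.

Let $S$ be the first such hitting time, capped at $T$. By (9), $\theta I_S\le K-M_S$, so
$$\theta^2\,\mathbb EI_S^2\le2K^2+2\mathbb EI_S\le C.$$
Hence $\mathbb EI^2\le C\theta^{-2}$. Lemma 1b gives $\mathbb EI\ge c/\theta$. Now apply Lemmas 5 and 4 with $\beta=1$. ∎

**Proof of Theorem 1b.** By part c, we may assume that $f\ge0$ and $f(l),f(u)>0$. By reflection, we may assume that $T<T_+$. We construct a statistic $\chi$ for Lemma 4 that vanishes on all paths reaching $u$.

*Step 1: weights on the stalled paths.* Choose $\eta\in(0,1/4)$ with $T(1+2\eta)/(1-2\eta)<T_+$, and define $h_k$ by $T\lambda(h_k)=(1-2\eta)k^2$. For all sufficiently large integers $k$, say $k\ge k_0$, there is an interval $[a_k,b_k]$ of length $h_k$ with $a_k\ge x$ and
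$$\mu_k:=\int_{a_k}^{b_k}f\le e^{-(1+2\eta)k^2}.$$
Since $\mu_k/h_k\to0$ and $f(u)>0$, we may assume that $b_k<u$.

For $\vartheta\ge0$, let $s_\vartheta$ be the probability density on $[a_k,b_k]$ proportional to $\exp(-2\vartheta\int_{a_k}^yf)$, extended by zero. On $[l,b_k]$ put
$$\phi_\vartheta(y)=\sin\Big(\frac\pi2\int_y^{b_k}s_\vartheta\Big).$$
This function equals one on $[l,a_k]$, is nonincreasing, and vanishes at $b_k$. Its derivative is Lipschitz and vanishes at $l$. Direct differentiation gives $\mathcal A_\vartheta\phi_\vartheta=-\frac{\pi^2}8s_\vartheta^2\phi_\vartheta$ almost everywhere.

Define the observable random function
$$\Phi_k(\vartheta)=\phi_\vartheta(X_{T\wedge\tau_{b_k}})\exp\Big(\frac{\pi^2}8\int_0^{T\wedge\tau_{b_k}}s_\vartheta^2(X_t)\,dt\Big).$$
It vanishes if $\tau_{b_k}\le T$. Under $\mathbb P_\theta$, Itô's formula gives
$$\Phi_k(\theta)=1+\int_0^TU_t\,dW_t,\qquad U_t=\mathbf 1_{\{t<\tau_{b_k}\}}\,\phi_\theta'(X_t)\exp\Big(\frac{\pi^2}8\int_0^ts_\theta^2(X_r)\,dr\Big)\le0.$$
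In particular, $\mathbb E_\theta\Phi_k(\theta)=1$ for every $\theta\ge0$.

On $[a_k,b_k]$ we have $s_\vartheta\le e^{2\vartheta\mu_k}/h_k$ and $|\partial_\vartheta\log s_\vartheta|\le2\mu_k$. Since $0\le z\cot z\le1$ on $(0,\pi/2]$, also $|\partial_\vartheta\phi_\vartheta|\le2\mu_k\phi_\vartheta$. With $H=T\lambda(h_k)e^{4\vartheta\mu_k}$, it follows that
$$\Phi_k(\vartheta)\le e^H,\qquad|\Phi_k'(\vartheta)|\le\mu_k(2+4H)\Phi_k(\vartheta).$$
If $\vartheta\ge1$ and $|k-\sqrt{\log\vartheta}|\le3$, then $k^2\sim\log\vartheta$ and $\vartheta\mu_k\to0$ as $k\to\infty$. After increasing $k_0$, all such pairs with $k\ge k_0$ satisfy
$$\Phi_k(\vartheta)\le e^H\le\vartheta^{1-\eta},\qquad|\Phi_k'(\vartheta)|\le\vartheta^{-1-\eta}\Phi_k(\vartheta).\tag{10}$$

*Step 2: weighted moments.* Let $\theta$ be large, and let $\mathcal K=\{k:|k-\sqrt{\log\theta}|\le2\}$, a set of at most five integers. Fix $k\in\mathcal K$ and write $\Phi=\Phi_k(\theta)$. The estimates below are uniform in $k\in\mathcal K$.

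We may differentiate the identity $\mathbb E_\theta\Phi_k(\theta)=1$ using (3), because $I$ is bounded and $\Phi_k,\Phi_k'$ are bounded locally in $\vartheta$. The result is $\mathbb E[M\Phi]=-\mathbb E\Phi_k'(\theta)$. As $f\ge0$ and $U\le0$, the Itô isometry and (10) give
$$\mathbb E\int_0^Tf(X_t)|U_t|\,dt=|\mathbb E[M\Phi]|\le\theta^{-1-\eta}.\tag{11}$$

Since $I$ is bounded, $\mathbb P(\sup_{t\le T}|M_t|>\log\theta)$ is negligible. Also $|U_t|\le Ck\theta^{1-\eta}\le C\theta$. Applying the isometry to $M^2-I=2\int_0^TM_tf(X_t)\,dW_t$ and using (11), we obtain
$$\mathbb E[(M^2-I)\Phi]=2\,\mathbb E\int_0^TM_tf(X_t)U_t\,dt=O(\theta^{-1-\eta}\log\theta)=o(1/\theta).$$

On $\{\tau_u>T\}$, inequality (9) gives $N\le K$. Since $I=N/\hat\theta$,
$$\frac\kappa{2\theta}\le I\le\frac{2K}\theta\qquad\text{on }G\cap\{\tau_u>T\}.\tag{12}$$
The weight $\Phi$ vanishes outside $\{\tau_u>T\}$, and $\mathbb E[\Phi;G]\to1$. Hence $\mathbb E[I\Phi]$ lies between $c/\theta$ and $C/\theta$. By the preceding estimate, so does $\mathbb E[M^2\Phi;G]$. Using (12) once more,
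$$c\le\mathbb E[Z^2\Phi;G]\le C.\tag{13}$$

*Step 3: the statistic.* For $\vartheta\ge1$ put
$$\rho_k(\vartheta)=\big(1-|\sqrt{\log\vartheta}-k|\big)^+,\qquad\Psi(\vartheta)=\vartheta^\eta\sum_{k\ge k_0}\rho_k(\vartheta)\Phi_k(\vartheta),$$
and put $\Psi(\vartheta)=0$ for $\vartheta<1$. The weights $\rho_k$ sum to at most one, and to exactly one for large $\vartheta$. Define $\chi=\Psi(\hat\theta)$. By (10), $0\le\chi\le\hat\theta^+$.

For large $\theta$ and $\vartheta\in[\theta/2,3\theta/2]$, only the indices in $\mathcal K$ contribute to $\Psi(\vartheta)$. For these indices, $\rho_k(\vartheta)=\rho_k(\theta)+o(1)$, and $\vartheta\rho_k'(\vartheta)=o(1)$ almost everywhere. By (10),
$$\Phi_k(\vartheta)=(1+o(1))\Phi_k(\theta),\qquad\vartheta\Phi_k'(\vartheta)=o(1)\Phi_k(\theta).$$
All these $o(1)$ terms have deterministic bounds that are uniform in $\vartheta$. Hence, almost everywhere on this interval,
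$$\Psi'(\vartheta)\ge\theta^{\eta-1}\sum_{k\in\mathcal K}\Big(\frac\eta2\rho_k(\theta)-o(1)\Big)\Phi_k(\theta).$$

On $G$, the variable $M(\Psi(\hat\theta)-\Psi(\theta))$ equals $Z^2$ times the average of $\Psi'$ between $\theta$ and $\hat\theta$. Its expectation on $G^c$ is negligible. By (13), its full expectation is therefore at least $c\theta^{\eta-1}$. Moreover, (11) gives $|\mathbb E[M\Psi(\theta)]|\le\theta^{-1}$. This proves the first inequality in (7).

Finally, $\chi$ vanishes outside $\{\tau_u>T\}$. On $G$ it satisfies both $\chi\le3\theta/2$ and $\chi\le C\theta^\eta\sum_{k\in\mathcal K}\Phi_k(\theta)$. By (12),
$$\mathbb E[I^2\chi^2;G]\le C\theta^{-2}\cdot\theta\cdot\theta^\eta=C\theta^{\eta-1},$$
and the contribution of $G^c$ is negligible. Lemma 4 completes the proof. ∎

**Proof of Theorems 2 and 3a.** After translating the state and multiplying the parameter by a negative constant, we may take $l=0$ and $f(y)=-y^\alpha$, with $x>0$. Put $\beta=2\alpha/(1+\alpha)\in(0,1]$. We show that $I$ has order $\theta^{-\beta}$ as $\theta\to+\infty$.

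For $\theta\ge0$, the drift and $-dR$ are nonpositive. Considering the last visit to zero gives $X_t\le x+2\sup_{s\le T}|W_s|$. Itô's formula for $X^2$ yields
$$2\theta\int_0^TX_t^{1+\alpha}\,dt\le x^2+T+2\int_0^TX_t\,dW_t.$$
By Hölder's inequality, $I\le T^{1-\beta}(\int_0^TX_t^{1+\alpha}dt)^\beta$. Consequently
$$\|I\|_p\le C_p(1+\theta)^{-\beta}\qquad(\theta\ge0,\ p<\infty).\tag{14}$$
In particular, (6) holds.

For the lower bound, let $v$ be smooth on $[0,\infty)$, with $v(z)=z$ on $[0,1]$ and $v=0$ on $[2,\infty)$. Put $r=\theta^{-1/(1+\alpha)}$ and $\phi(y)=\int_0^yv(w/r)\,dw$. For large $\theta$, the derivative $\phi'$ vanishes at the barriers, and $|\phi|\le Cr$. With $z=y/r$,
$$r\mathcal A_\theta\phi(y)=\tfrac12v'(z)-z^\alpha v(z)\ge\tfrac12-Cz^{2\alpha},$$
where on $[0,1]$ we used $\alpha\le1$. Itô's formula now gives
$$\frac T2-Cr^{-2\alpha}I\le Cr^2-r\int_0^Tv(X_t/r)\,dW_t.$$
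For small $r$, the right side exceeds $T/4$ with probability at most $e^{-c/r^2}$. Hence
$$I\ge cr^{2\alpha}=c\theta^{-\beta}\quad\text{outside an event of negligible probability}.\tag{15}$$

If $\alpha>1/3$, then $\beta>1/2$. Strict domination follows from (14), (15) and Lemmas 5 and 4.

If $\alpha\le1/3$, then (15) and Lemma 1a give $J(\theta)\le C\theta^{2\beta}\le C\theta$ as $\theta\to+\infty$. As $\theta\to-\infty$, apply Lemma 2 to $(-f,-\theta)$. It shows that $X$ stays above $x/2$ outside an event of probability $O(|\theta|^{-p})$ for every $p$, so $J(\theta)\le C$ by Lemma 1a. Both integrals in Lemma 3 diverge, and $\hat\theta$ is admissible. ∎

**Proof of Theorem 3b.** Choose $x<a<b$ with $f<0$ on $[a,b]$. Up to time $T\wedge\tau_b$, formula (9) gives $N_t\le K-f(l)L_t$. By Lemma 2, $\mathbb P(\tau_b\le T)$ is negligible. Since $f$ is bounded, the proof of Theorem 1c applies with $b$ in place of a bad upper barrier. ∎

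## 5. Examples

We use the values $l=0$, $u=3$ and $\sigma=2$ from the simulations in [3], with any starting point at which $f\ne0$.

| $f(y)$ | Status of the MLE |
|---|---|
| $\sin(2\pi y)$ | strictly dominated for every $T$ |
| $\sqrt y$ | strictly dominated for every $T$ |
| $y^{1/3}$ | admissible for every $T$ |
| $y^2$ | strictly dominated for every $T$ |
| $(y-1)^2$ | admissible for every $T$ |
| $\exp(-\nu/(y-1)^2)$, $\nu>0$ | strictly dominated for $T<8\nu/\pi^2$, admissible for $T>8\nu/\pi^2$ |

The first two rows are the drift functions simulated in [3]. By Theorem 3, their conclusions remain true when the upper barrier is removed.

In the first and fourth rows, $f$ vanishes at a barrier, so $T_c=\infty$. The second and third rows follow from Theorem 2. In the fifth row, $m_\pm(h)\ge ch^3$ for small $h$, so $T_c=0$.

In the last row we set $f(1)=0$, which makes $f$ smooth. On the side of $x$ that contains the zero, the infimum defining $m_\pm(h)$ is attained, for small $h$, by the interval centred at $1$. It equals $2\int_0^{h/2}e^{-\nu/s^2}ds$, so $h^2\log(1/m_\pm(h))\to4\nu$. On the other side the limit is zero. Hence
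$$T_c=\frac{32\nu}{\pi^2\sigma^2}=\frac{8\nu}{\pi^2}.$$
Every critical horizon in $[0,\infty]$ is therefore attained by a smooth drift function.

## 6. Conclusion

For two barriers and a Lipschitz drift function that is nonzero at the starting point, formula (4) decides, at every $T\ne T_c$, whether the MLE can be uniformly improved under squared error on $\mathbb R$. For the power functions $(y-l)^\alpha$ with $0<\alpha\le1$, the dividing exponent is $1/3$ at every horizon. These are exact fixed-horizon statements, and they do not conflict with first-order asymptotic efficiency.

We have not decided the case $T=T_c$. Nor have we optimized the size of the improvement or shown that the dominating estimators are themselves admissible.
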